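\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Au}{{\bf (A.1)}}
\newcommand{\Ad}{{\bf (A.2)}}
\newcommand{\invH}{H^{\leftarrow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\pf}{\noindent{\bf Proof: }}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{Estimation of the Weibull tail-coefficient from the log-spacings
of many small samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $N$ samples of size $n$ from a Weibull tail-distribution, each
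multiplied by its own unknown scale factor. Log-spacings are free of these
factors. However large $N$ is, every linear combination of them has a
worst-case error of order at least $(\log n)^\rho$, where $\rho<0$ is the
second order parameter. We construct a nonlinear estimator which, for every
$n\geq3$, attains the rate $(\log nN)^\rho$, the minimax rate for known scales.
For $n=2$ the Weibull tail-coefficient is not identifiable. The minimax risks
for known and unknown scales are asymptotically equivalent if and only if
$\log N=o(n)$. The main tool is a distribution-free bound: ratios of moments
can be recovered from triples at a polynomial rate, with no condition on the
characteristic function.\\

\noindent{\bf Keywords}: Weibull tail-coefficient, log-spacings, incidental
parameters, minimax risk, bispectrum.
\end{abstract}

\section{Introduction}
\label{intro}

Let $Y$ be a positive random variable with distribution function $F$ and
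cumulative hazard function $H=-\log(1-F)$. One calls $F$ a Weibull
tail-distribution when $H$ is regularly varying at infinity with a positive
index $1/\theta$, and $\theta$ is then its Weibull tail-coefficient. Weibull,
gamma and half-normal laws are examples. For a single sample, estimators of
$\theta$ are given in~\cite{BRO,GIR}, and bias-reduced or more flexible versions
in~\cite{DGGG,GBW,HCG}. Gardes and Girard~\cite{GG} study general linear
combinations of the log-spacings of the upper order statistics. In their limit
theorem the weights affect the variance only. The asymptotic bias is always
$b(\log n)$, where $n$ is the sample size and $b$ is the second order function
of $F$.

Log-spacings do not depend on the scale of the data. It is therefore tempting
to pool them over samples which share a shape but not a scale:
\begin{equation}
\label{model}
X_{i}^{(j)}=\sigma_j Y_{i}^{(j)},\qquad i=1,\dots,n,\quad j=1,\dots,N.
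\end{equation}
Here the $Y_i^{(j)}$ are independent copies of $Y$ and the $\sigma_j>0$ are
arbitrary unknown numbers. This is the index-flood model of regional frequency
analysis~\cite{HW}, and the $\sigma_j$ are incidental parameters in the sense
of~\cite{NS}. Averaging the estimators of~\cite{GG} over the samples leaves the
bias $b(\log n)$ unchanged, whereas known scales would allow one to merge the
samples and reach $b(\log nN)$. We ask whether this loss is unavoidable. Do the
log-spacings of many small samples reach as far into the tail as those of one
large sample?

One might expect a negative answer. In a Weibull sample of fixed size, the
ratio of the two largest observations has a Pareto type tail, because it is
large mainly when its denominator is small. The large log-spacings thus
describe $F$ near zero. We prove nevertheless that three observations per
sample give the full rate of convergence, and that two are useless in the worst
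case. The first order constant is also preserved exactly when $n$ is large
compared with $\log N$.

The closest work in extreme-value theory concerns the pooling of Hill
estimators for Pareto type tails~\cite{KFL,CLZ,DPS}. It relies on weighted
means, and each sample size tends to infinity. On the other hand, it has been
known since Kovalenko~\cite{KOV} and Kotlarski~\cite{KOT} that the differences
within a triple determine a distribution up to translation if its
characteristic function has no zero. Stability estimates are given
in~\cite{KK,KLE}. The rates of~\cite{LV,CK,KO} for repeated measurements
require non-vanishing characteristic functions. Zeros are allowed
in~\cite{ALSS}, for compactly supported signals, and in~\cite{CGL}, which
estimates the law of light-tailed random effects from a fixed interval of
frequencies where the characteristic function of the noise is bounded below.
Our scales are arbitrary, and we need the characteristic function of $\log Y$
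up to frequencies of order $\log nN$, where a tail condition gives no pointwise
lower bound. The key observation is that the ratios of moments which determine
$\theta$ also bound this function from below at most frequencies, and that this
is enough.

The estimator and its asymptotic behavior are presented in Section~\ref{main}.
Section~\ref{comp} compares what can be achieved in model~(\ref{model}) with
linear estimators and with the case of known scales. Section~\ref{proofs}
contains the proofs.

\section{Estimation from triples}
\label{main}

Let $\invH$ be the generalized inverse of $H$. We use the two standard
assumptions:
\begin{description}
\item[(A.1)] $\invH(t)=t^\theta\ell(t)$, with $\theta>0$ and $\ell$ slowly varying.
\item[(A.2)] There are $\rho\leq0$ and a function $b$ of constant sign, tending
to $0$, such that, locally uniformly in $x>0$,
$$
\lim_{t\to\infty}\frac{\log(\ell(xt)/\ell(t))}{b(t)}
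=K_\rho(x):=\int_1^x v^{\rho-1}dv .
$$
\end{description}
Under \Ad, $|b|$ is regularly varying with index $\rho$, see~\cite{BGT},
Chapter~3. For $s>0$ and $u\geq 1$, put
$$
M(s)=\E Y^s,\qquad \Lambda(s,u)=\log M(us)-u\log M(s).
$$
The quantity $\Lambda(s,u)/(us)$ is the log-spacing between the $L^{us}$ and
$L^s$ norms of $Y$, and it is free of the scale. These norms grow roughly like
$s^\theta$, see for instance~\cite{VGNA}. For an exact Weibull distribution,
$\Lambda(s,u)=G_u(\theta s)$, where
$$
G_u(x)=\log\Gamma(1+ux)-u\log\Gamma(1+x).
$$
For $u>1$, $G_u$ is an increasing bijection of $[0,\infty)$ and
$G_u'(x)\to u\log u$ as $x\to\infty$. We set $G_u^{-1}=0$ on $(-\infty,0)$.

Assume $n\geq3$ and cut each sample into disjoint triples. This gives
$m=N\lfloor n/3\rfloor$ triples $(X_l,X_l',X_l'')$. For a given $s>0$, let
$$
\hat\psi(x,y)=\frac1m\sum_{l=1}^m
\exp\left\{\ii sx\log(X_l/X_l'')+\ii sy\log(X_l'/X_l'')\right\}.
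$$
Its expectation is the bispectrum
$\psi(x,y)=\phi(x)\phi(y)\overline{\phi(x+y)}$, where $\phi$ is the
characteristic function of any translate of $s\log Y$. Put
$$
\delta=m^{-1/13},\qquad \lambda=\tfrac19\log(1/\delta),\qquad
J=\lceil\delta^{-2}\rceil,\qquad \omega_q=q/J\quad(0\leq q\leq 3J),
$$
and write $\sg(z)=z/|z|$, with $\sg(0)=1$. We estimate $\Lambda(s,u)$ in three
steps.
\begin{description}
\item[Step 1.] Let $r_q=|\hat\psi(\omega_q,0)|^{1/2}$ and $\hat z_1=1$. For
$q=2,\dots,3J$, let $p=p(q)$ be the smallest maximizer of $\min(r_p,r_{q-p})$
over $1\leq p<q$, and set
$$
\hat z_q=\hat z_p\,\hat z_{q-p}\big/\sg\hat\psi(\omega_p,\omega_{q-p}).
$$
Define $\hat\phi=r_q\hat z_q$ on $(\omega_{q-1},\omega_q]$ and
$\hat\phi(-\omega)=\overline{\hat\phi(\omega)}$.
\item[Step 2.] For $u\in[1,2]$ and $\tau\in\R$, compute the real number
\begin{equation}
\label{defI}
\hat I_u(\tau)=\frac1{2\pi}\int_{-3}^3\hat\phi(\omega)\,
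\frac{\exp\{\tau(u-\ii\omega)+\lambda(u-\ii\omega)^2\}}{u-\ii\omega}\,d\omega .
\end{equation}
\item[Step 3.] Let $\hat\tau$ be the largest integer $\tau$ such that
$\hat I_1(\tau)\geq e^{\tau-2\lambda}$, and set
$$
\hat\Lambda_m(s,u)=\log\hat I_u(\hat\tau)-u\log\hat I_1(\hat\tau),
$$
with the value $0$ if this expression is not defined.
\end{description}
Step~1 is the frequency marching of signal processing~\cite{BLW,BBMZS}, with a
pivot $p(q)$ chosen to avoid the small values of $\phi$. Propagating an additive
relation through a majority of good points is an idea from linearity
testing~\cite{BLR}; see also Lemma~9 of~\cite{BVW}. Step~2 is an analytic
continuation formula of Carleman type~\cite{CAR}. Our first result holds
for any positive random variable, with or without a Weibull tail. We denote by
$Y'$ an independent copy of $Y$.

\begin{Theo}
\label{thmoments}
There are absolute constants $C$ and $m_0$ with the following property. If
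$m\geq m_0$ and $s>0$ satisfy $M(3s)<\infty$,
\begin{equation}
\label{cond}
\Lambda(s,3)\leq\frac{\log m}{234}
\quad\mbox{and}\quad
s\,\E|\log(Y/Y')|\leq m^{1/13},
\end{equation}
then, with probability at least $1-\exp(-m^{1/14})$,
$$
\sup_{1\leq u\leq2}|\hat\Lambda_m(s,u)-\Lambda(s,u)|\leq C\,m^{-1/234}.
$$
\end{Theo}
The distribution of $Y$ may be discrete, and $\phi$ may vanish or decrease very
fast. Under \Au, condition~(\ref{cond}) allows $s$ to be of order $\log m$. The
moment $M(s)$ is then governed by quantiles whose exceedance probability is a
negative power of $m$. Our estimator of $\theta$ is
$$
\hat\theta_m(s)=G_2^{-1}\big(\hat\Lambda_m(s,2)\big)\big/s .
$$

\begin{Theo}
\label{thbias}
Assume \Au\ and $\E|\log Y|<\infty$. Let $(s_m)$ be positive integers, possibly
depending on the data, such that $s_m\toP\infty$ and
$\Prob(800\,\theta s_m\leq\log m)\to1$ as $m\to\infty$. Then
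$\hat\theta_m(s_m)\toP\theta$. If \Ad\ also holds, then
$$
\frac{\hat\theta_m(s_m)-\theta}{b(\theta s_m)}\toP\frac{K_\rho(2)}{\log2}.
$$
\end{Theo}
Applying Theorem~\ref{thbias} twice gives an estimator which requires no
knowledge of $\theta$, $\rho$ or $b$.
\begin{Coro}
\label{coro}
Assume \Au, \Ad\ and $\E|\log Y|<\infty$. Let
$\tilde\theta=\hat\theta_m(\lceil\sqrt{\log m}\,\rceil)$ and
$\hat s=\lceil(\log m)/(900\,\tilde\theta)\rceil$, with $\hat s=1$ if
$\tilde\theta=0$. If $n\geq3$ and $nN\to\infty$, then
$$
\frac{\hat\theta_m(\hat s)-\theta}{b(\log nN)}\toP
900^{-\rho}\,\frac{K_\rho(2)}{\log2}.
$$
\end{Coro}
Even for $n=3$, the error thus has the order of the bias found in~\cite{GG} for
a single sample of size $nN$. The numerical constants were chosen to keep the
proofs short. They are very conservative, and we make no claim about moderate
sample sizes.

\section{Comparison with two benchmarks}
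\label{comp}

We work on a class where a bound of second order type holds uniformly. Fix
$0<\theta_1<\theta_2$, $\rho<0$, $A>0$, $t_0\geq1$ and $B\geq2\theta_2$. Let
$\cF$ be the set of distributions on $(0,\infty)$ which satisfy \Au\ with
$\theta\in[\theta_1,\theta_2]$, $\E|\log(Y/Y')|\leq B$ and
\begin{equation}
\label{class}
|\log(\ell(y)/\ell(x))|\leq A\int_x^y v^{\rho-1}dv
\quad\mbox{for } t_0\leq x\leq y .
\end{equation}
Below the quantile $\invH(t_0)$, only the moment bound is imposed.
Paragraph~\ref{linear} deals with linear estimators and Paragraph~\ref{known}
with the price of not knowing the scales.

\subsection{Linear combinations of log-spacings}
\label{linear}

Let $X^{(j)}_{1,n}\leq\dots\leq X^{(j)}_{n,n}$ be the order statistics of the
$j$th sample, and consider
$$
\hat\theta^{L}=w_0+\sum_{j=1}^N\sum_{i=1}^{n-1}
w_{i,j}\left(\log X^{(j)}_{n-i+1,n}-\log X^{(j)}_{n-i,n}\right),
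$$
with non-random real weights which may depend on $n$, $N$ and $\cF$. Every
weighted mean of estimators from~\cite{GG} has this form. Large weights of
alternating signs are allowed, and become affordable as $N$ grows, but they do
not remove the bias.

\begin{Prop}
\label{proplin}
For all $n\geq2$, $N\geq1$ and all weights,
$$
\sup_{F\in\cF}|\E\hat\theta^{L}-\theta|\geq
\frac12\min\left\{A\big(\log(2n^2)\big)^\rho,\ \frac{\theta_2-\theta_1}{4}\right\}.
$$
\end{Prop}
In particular, linear estimators are not uniformly consistent for bounded $n$,
and they can attain the rate $(\log nN)^\rho$ only if $\log N=O(\log n)$.

\subsection{Known scales}
\label{known}

The minimax risk in model~(\ref{model}) is
$$
R(n,N)=\inf_{\hat\theta}\ \sup_{F\in\cF}\ \sup_{\sigma_1,\dots,\sigma_N>0}
\E|\hat\theta-\theta|,
$$
where the infimum is over all estimators. Let $R_0(n,N)\leq R(n,N)$ be the same
quantity when all the $\sigma_j$ are equal to $1$.

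\begin{Theo}
\label{thminimax}
For every $N$, $R(2,N)=(\theta_2-\theta_1)/2$, which is the risk of a constant
estimator. Along any sequence with $n\geq3$ and $nN\to\infty$, we have
$R_0(n,N)\sim A(\log nN)^\rho$, and:
\begin{description}
\item[(i)] $R(n,N)=O(R_0(n,N))$.
\item[(ii)] $R(n,N)/R_0(n,N)\to1$ if and only if $\log N=o(n)$.
\item[(iii)] If $n=o(\log N)$, then $\liminf R(n,N)/R_0(n,N)\geq2^{-\rho}$.
\end{description}
\end{Theo}
The rate in (i) is attained by $\hat\theta_m(s)$ with
$s=\lfloor(\log m)/(800\,\theta_2)\rfloor$, projected onto
$[\theta_1,\theta_2]$. By (i) and (iii), $N$ samples of a fixed size $n\geq3$
are worth at least $N^{c}$ observations of known scale, for some $c>0$, and at
most $N^{1/2+o(1)}$. We do not determine the exact constant when
$n=O(\log N)$. The regimes are collected in Table~\ref{tab}.

\section{Proofs}
\label{proofs}

The letters $C$ and $c$ denote positive constants whose values may change. They
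are absolute in Lemma~\ref{lemphase} and in the proof of
Theorem~\ref{thmoments}. The variables $E,E_1,E_2,\dots$ are independent and
standard exponential, so that $Y$ is distributed as $\invH(E)$. Our first lemma
shows that a ratio of moments prevents the characteristic function from being
small on average, on every initial segment of $[0,3]$.

\begin{Lem}
\label{lemstrip}
Let $Z$ have characteristic function $\phi$, assume $\E e^{3Z}<\infty$, and put
$\kappa=\log\E e^{3Z}-3\log\E e^{Z}$. Then, for all $r\in(0,3]$,
$$
\frac1r\int_0^r\log\frac1{|\phi(\omega)|}\,d\omega\leq6\kappa .
$$
\end{Lem}
\pf
The function $f(\zeta)=\E e^{\zeta Z}$ is holomorphic in the strip
$0<\mathrm{Re}\,\zeta<r$, and is bounded and continuous on its closure. For
such a function, Hirschman's form of the three lines theorem~\cite{HIR} reads
$$
\log|f(r/2)|\leq\int_\R
\frac{\log|f(\ii\omega)|+\log|f(r+\ii\omega)|}{2r\cosh(\pi\omega/r)}\,d\omega .
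$$
Since $|f(r+\ii\omega)|\leq f(r)$ and $\int_\R d\omega/\cosh(\pi\omega/r)=r$, we
get
$$
\int_\R\frac{\log(1/|\phi(\omega)|)}{r\cosh(\pi\omega/r)}\,d\omega
\leq\log f(r)-2\log f(r/2).
$$
The right-hand side is nondecreasing in $r$ by convexity of $\log f$. It is at
most $\kappa$ for $r=3$, because $f(3/2)^2\geq f(1)^3$. The integrand on the
left is even and nonnegative, and $\cosh(\pi\omega/r)\leq\cosh\pi<12$ on
$[-r,r]$. The claim follows.
\CQFD

\noindent This is what Step~1 needs in order to recover $\phi$.

\begin{Lem}
\label{lemphase}
Under the assumptions of Theorem~\ref{thmoments}, there is a translate $Z$ of
$s\log Y$ whose characteristic function $\phi$ satisfies, with probability at
least $1-\exp(-m^{1/14})$,
$$
\sup_{0<|\omega|\leq3}|\hat\phi(\omega)-\phi(\omega)|\leq C\delta .
$$
\end{Lem}
\pf
Let $Z_0=s(\log Y-\E\log Y)$. By~(\ref{cond}) and Jensen's inequality,
$\E|Z_0|\leq1/\delta$. Hence $\E e^{\ii\omega_1Z_0}$ lies within
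$1/(\delta J)\leq\delta$ of $1$, and its argument $\alpha$ satisfies
$|\alpha|\leq2/(\delta J)$. Take $Z=Z_0-\alpha J$. Then $\phi(\omega_1)>0$ and
$\E|Z|\leq3/\delta$, so that $\phi$ varies by at most $3\delta$ on each interval
$[\omega_{q-1},\omega_q]$. Write $\phi_q=\phi(\omega_q)$ and $z_q=\sg\phi_q$.

Call $q$ bad if $|\phi_q|<\delta$. In that case $|\phi|<4\delta$ on
$[\omega_{q-1},\omega_q]$. We have $\kappa=\Lambda(s,3)\leq\lambda/2$
by~(\ref{cond}). Lemma~\ref{lemstrip} with $r=\omega_q$ shows that, for each
$q\leq3J$, the proportion of bad indices in $\{1,\dots,q\}$ is at most
$3\lambda/(9\lambda-\log4)$. This is less than $1/2$ if $m_0$ is large.
Consequently, for each $q\geq2$ there is $p\in\{1,\dots,q-1\}$ such that neither
$p$ nor $q-p$ is bad.

By Hoeffding's inequality, applied to the real and imaginary parts, the event
$$
\max_{0\leq p,q\leq3J}|\hat\psi(\omega_p,\omega_q)-\psi(\omega_p,\omega_q)|
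\leq\delta^6
$$
fails with probability at most
$4(3J+1)^2\exp(-m\delta^{12}/4)\leq\exp(-m^{1/14})$. Assume that it holds. Since
$\psi(\omega,0)=|\phi(\omega)|^2$, we have $|r_q-|\phi_q||\leq\delta^3$ for all
$q$. By the previous paragraph, the pivot $p=p(q)$ satisfies
\begin{equation}
\label{pivot}
\min(|\phi_p|,|\phi_{q-p}|)\geq\delta-2\delta^3\geq\delta/2 .
\end{equation}
We claim that $|\hat z_q-z_q|\leq16(q-1)\delta^3$ whenever $q\geq 1$ and
$|\phi_q|\geq\delta/2$. This holds for $q=1$. For such a $q\geq2$,
(\ref{pivot}) gives $|\psi(\omega_p,\omega_{q-p})|\geq\delta^3/8$. From
$|\sg x-\sg y|\leq2|x-y|/|y|$ we deduce
$$
|\sg\hat\psi(\omega_p,\omega_{q-p})-\sg\psi(\omega_p,\omega_{q-p})|
\leq16\delta^3 .
$$
Moreover $z_q=z_pz_{q-p}/\sg\psi(\omega_p,\omega_{q-p})$, and by~(\ref{pivot})
the induction hypothesis applies to $p$ and $q-p$. All the factors have modulus
one, so the errors add up to at most $16\delta^3\{(p-1)+(q-p-1)+1\}$, as
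claimed.

Since $q\leq3J\leq6\delta^{-2}$, it follows that
$|r_q\hat z_q-\phi_q|\leq C\delta$ when $|\phi_q|\geq\delta/2$. Otherwise $r_q$
and $|\phi_q|$ are both less than $\delta$, and the same bound holds. Passing
from the grid to $[-3,3]$ adds at most $3\delta$.
\CQFD

\noindent We next relate $\Lambda$ to the tail of $F$. Three cases are treated
together. We put $\beta(t)=1$ under \Au\ alone, $\beta(t)=|b(t)|$ under \Au\
and \Ad, and $\beta(t)=t^\rho$ when $F$ ranges over $\cF$.

\begin{Lem}
\label{lemlaplace}
Fix $u>1$, let $s\to\infty$ and write $t=\theta s$. Then
$\Lambda(s,u)\sim t\,u\log u$. If $\Lambda^*=\Lambda(s,u)+O(e^{-cs})$, then
$$
\frac{G_u^{-1}(\Lambda^*)}{s}
=\theta+\frac{\log(\ell(ut)/\ell(t))}{\log u}+o(\beta(t)).
$$
In the third case, both statements are uniform on $\cF$.
\end{Lem}
\pf
From $M(s)=\E\,\invH(E)^s$ we obtain
\begin{equation}
\label{laplace}
\frac{M(s)}{\Gamma(1+t)\ell(t)^s}
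=\int_0^\infty\left(\frac{\ell(tv)}{\ell(t)}\right)^s\pi_t(v)\,dv,
\qquad \pi_t(v)=\frac{t^{t+1}v^te^{-tv}}{\Gamma(1+t)} .
\end{equation}
As $\Gamma(1+t)\geq(t/e)^t$, the probability density $\pi_t$ is at most
$te^{-th(v)}$, where $h(v)=v-1-\log v$. Fix $\eta\in(0,1/2)$ and split the
integral into three parts.

For $v<e^{-2}$, the monotonicity of $\invH$ gives
$v^t\ell(tv)^s\leq e^{-2t}\ell(te^{-2})^s$. This part is thus at most
$e^{-t}(\ell(te^{-2})/\ell(t))^s=e^{-t+o(t)}$.

On the set $\{v\geq e^{-2},\ |v-1|>\eta\}$, the ratio $h(v)/(1+|\log v|)$ is
bounded away from zero. Potter's bounds (\cite{BGT}, Theorem~1.5.6) state that,
for any $\varepsilon>0$, $|\log(\ell(tv)/\ell(t))|\leq\varepsilon(1+|\log v|)$
once $t$ and $tv$ are large. By~(\ref{class}), they hold uniformly on $\cF$. On
this set the integrand is therefore eventually at most $te^{-th(v)/2}$, and
this part is $O(e^{-cs})$.

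Finally, $[1-\eta,1+\eta]$ has mass $1-O(e^{-cs})$ under $\pi_t$. With
$w(t,\eta)=\sup_{|v-1|\leq\eta}|\log(\ell(tv)/\ell(t))|$, the logarithm
of~(\ref{laplace}) is thus at most $s\,w(t,\eta)+O(e^{-cs})$ in absolute value.
In each of the three cases $\beta$ is regularly varying, and
$\limsup_{t\to\infty}w(t,\eta)/\beta(t)$ tends to $0$ with $\eta$. Hence this
logarithm is $o(s\beta(t))$. Using this fact at $s$ and at $us$,
$$
\Lambda(s,u)=G_u(t)+us\log(\ell(ut)/\ell(t))+o(s\beta(t)).
$$
The term $\log(\ell(ut)/\ell(t))$ is both $o(1)$ and $O(\beta(t))$. Since
$G_u'\to u\log u$, the two statements follow from the mean value theorem.
\CQFD

\noindent The lower bounds use the following distributions. For a measurable
function $g:(0,\infty)\to[\theta_1,\theta_2]$, define $F_g$ by
$\log\invH(t)=\int_1^tg(v)\,dv/v$. Under $F_g$,
$\E|\log(Y/Y')|\leq\theta_2\E|\log(E_1/E_2)|=2\theta_2\log2\leq B$. Therefore
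$F_g$ belongs to $\cF$ and has coefficient $\theta$ as soon as
$|g(t)-\theta|\leq At^\rho$ for all $t$. Put $\bar\theta=(\theta_1+\theta_2)/2$.
For large $T$, let $F_0$ and $F_\pm$ correspond to
$$
g_0=\bar\theta\quad\mbox{and}\quad g_\pm(t)=\bar\theta\pm AT^\rho\,\ind\{t>T\}.
$$
Then $F_\pm$ belongs to $\cF$ and has coefficient $\bar\theta\pm AT^\rho$. We
denote by $P_F$ the law under $F$ of the vector of ratios
$D=(Y_i/Y_n)_{1\leq i<n}$, and by $\mathrm{TV}$ the total variation distance.
The next lemma is the usual reduction by invariance.

\begin{Lem}
\label{leminv}
If $F,F'\in\cF$ have coefficients $\theta,\theta'$, then
$$
R(n,N)\geq\frac{|\theta-\theta'|}2
\left\{1-\mathrm{TV}\big(P_F^{\otimes N},P_{F'}^{\otimes N}\big)\right\}.
$$
\end{Lem}
\pf
Draw the $\log\sigma_j$ independently from the uniform law $U_a$ on $[-a,a]$. A
sample is in one-to-one correspondence with the pair
$(D,\log\sigma+\log Y_n)$. The law of this pair is within total variation
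$\E\min\{1,|\log Y|/(2a)\}$ of $P_F\otimes U_a$, and similarly for $F'$. Apply
Le Cam's two-point inequality to the two mixtures and let $a\to\infty$.
\CQFD

\noindent With known scale, an observation beyond $\invH(T)$ is recognized as
such, and it occurs with probability $e^{-T}$. The last lemma quantifies how the
ratios hide it. Let $d^2_\pm=\int(\sqrt{dP_{F_\pm}}-\sqrt{dP_{F_0}})^2$.

\begin{Lem}
\label{lemhell}
Let $T\to\infty$. If $n=o(T)$, then $d_\pm^2\leq e^{-2T+o(T)}$. For each $a>0$
there is $c_a\in(0,1)$ such that $d_\pm^2\leq e^{-(1+c_a)T}$ whenever
$n\leq aT$ and $T$ is large.
\end{Lem}
\pf
In both cases $n=O(T)$. Put $x_i=Y_i^{1/\bar\theta}$ and $S=x_1+\dots+x_n$.
Under $F_0$ the $x_i$ are standard exponential, so that $S$ is independent of
$D$. Under $F_\pm$ they have the exponential density on $(0,T)$, and the
survival function $\exp\{-T(x/T)^{1/(1+\gamma)}\}$ for $x\geq T$, where
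$\gamma=\pm AT^\rho/\bar\theta\to0$. The ratio $l$ of the two densities is thus
equal to $1$ on $(0,T)$ and to $e^{o(T)}$ uniformly on $[T,3T]$. Under both
laws, $x_i>3T$ has probability $e^{-3T+o(T)}$.

The variable $U=\prod_il(x_i)-1$ vanishes unless $\max x_i>T$. For $y\geq T$,
write $U=U_1+U_2$ with $U_1=U\,\ind\{S>y,\ \max x_i\leq3T\}$. Setting
$\mu=\int_T^{3T}l^2(x)e^{-x}dx=e^{-T+o(T)}$, we have
$$
\E_0U_1^2\leq ne^{-T}+n\mu(1+\mu)^{n-1}=e^{-T+o(T)} .
$$
The quantity $\E_0|U_2|$ is at most the sum of the probabilities, under $F_0$
and $F_\pm$, of the event $\{\max x_i>3T\}\cup\{\max x_i>T,\ S\leq y\}$. Since
$\min(x_i,T)$ has the same law under both,
$$
\E_0|U_2|\leq e^{-3T+o(T)}+2ne^{-T}\Prob(S_T<y-T),
\qquad S_T=\sum_{i=1}^{n-1}\min(E_i,T).
$$
Now $dP_{F_\pm}/dP_{F_0}=1+W_1+W_2$ with $W_k=\E_0(U_k\mid D)$. For
$W=W_1+W_2\geq-1$,
$$
(\sqrt{1+W}-1)^2\leq\min(W^2,|W|)\leq4W_1^2+2|W_2| .
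$$
The Cauchy--Schwarz inequality and the independence of $S$ and $D$ give
$W_1^2\leq\Prob_0(S>y)\,\E_0(U_1^2\mid D)$. Altogether,
$$
d_\pm^2\leq e^{-T+o(T)}\left\{\Prob_0(S>y)+\Prob(S_T<y-T)+e^{-2T}\right\}.
$$
If $n=o(T)$, take $y=T$. The second probability is zero, and Chernoff's bound
gives $\Prob_0(S>T)\leq(eT/n)^ne^{-T}=e^{-T+o(T)}$.

If $n\leq aT$, take $y=n+T/2$. For large $T$, $S_T$ has mean at least $n-2$,
and its terms are nonnegative with second moment at most $2$. By Bernstein's
inequalities, the two probabilities are at most $\exp\{-T^2/(8n+4T)\}$ and
$\exp\{-(T/2-2)^2/(4n)\}$. Both are exponentially small in $T$.
\CQFD

\noindent We turn to the results of Sections~\ref{main} and~\ref{comp}.

\paragraph{Proof of Theorem~\ref{thmoments}.}
Let $Z$ be given by Lemma~\ref{lemphase}, and work on the event of that lemma.
Put $f(u)=\E e^{uZ}$ and $\tau_0=\log f(1)$, so that
$\Lambda(s,u)=\log f(u)-u\tau_0$. Let $\Phi$ be the standard Gaussian
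distribution function. For $\mathrm{Re}\,\zeta>0$, the two-sided Laplace
transform of $y\mapsto\Phi(y/\sqrt{2\lambda})$ is $e^{\lambda\zeta^2}/\zeta$.
Inverting it at $y=\tau-Z$ along $\zeta=u-\ii\omega$ and using Fubini's theorem,
$$
I_u(\tau):=\E\left[e^{uZ}\Phi\left(\frac{\tau-Z}{\sqrt{2\lambda}}\right)\right]
=\frac1{2\pi}\int_\R\phi(\omega)\,
\frac{\exp\{\tau(u-\ii\omega)+\lambda(u-\ii\omega)^2\}}{u-\ii\omega}\,d\omega .
$$
For $u\in[1,2]$, the fraction in the integral has modulus at most
$\exp(u\tau+\lambda u^2-\lambda\omega^2)$. Since $\delta=e^{-9\lambda}$,
comparison with~(\ref{defI}) gives, for all $\tau$,
\begin{equation}
\label{noise}
|\hat I_u(\tau)-I_u(\tau)|\leq C\exp(u\tau+\lambda u^2-9\lambda).
\end{equation}
Lyapunov's inequality and~(\ref{cond}) yield $f(u)\geq e^{u\tau_0}$ and
$f(u+1)\leq e^{\lambda/2+(u+1)\tau_0}$. Together with
$1-\Phi(y/\sqrt{2\lambda})\leq e^{\lambda-y}$, this shows that
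\begin{equation}
\label{trunc}
0\leq f(u)-I_u(\tau)\leq e^{\lambda-\tau}f(u+1)
\leq e^{3\lambda/2+\tau_0-\tau}f(u).
\end{equation}
Write $\tau=\tau_0+2\lambda+x$. As $2u+u^2-9\leq-1$, (\ref{noise})
and~(\ref{trunc}) imply
\begin{equation}
\label{relative}
|\hat I_u(\tau)/f(u)-1|\leq Ce^{-\lambda/2}
\quad\mbox{for } |x|\leq2\mbox{ and } u\in[1,2].
\end{equation}
They also imply $e^{2\lambda-\tau}\hat I_1(\tau)\leq e^{-x}+Ce^{-6\lambda}$,
which is less than $1$ for all $x\geq1$ if $m_0$ is large. For $x\in[-2,-1]$,
(\ref{relative}) gives
$e^{2\lambda-\tau}\hat I_1(\tau)\geq e(1-Ce^{-\lambda/2})>1$. Hence $\hat\tau$
exists and $|\hat\tau-\tau_0-2\lambda|\leq2$. It remains to
apply~(\ref{relative}) at $\hat\tau$, noting that $e^{-\lambda/2}=m^{-1/234}$.
\CQFD

\paragraph{Proof of Theorem~\ref{thbias} and Corollary~\ref{coro}.}
By Lemma~\ref{lemlaplace}, $\Lambda(s,3)\sim3\theta s\log3$, and
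$234\cdot3\log3<800$. There is thus $s_0$ such that, for large $m$,
(\ref{cond}) holds for all integers $s\in[s_0,(\log m)/(800\,\theta)]$. By
Theorem~\ref{thmoments} and a union bound, with probability tending to one,
$$
|\hat\Lambda_m(s,2)-\Lambda(s,2)|\leq Cm^{-1/234}\leq Ce^{-3\theta s}
$$
for all these $s$ simultaneously. Lemma~\ref{lemlaplace} then gives
$$
\hat\theta_m(s_m)-\theta
=\frac{\log(\ell(2\theta s_m)/\ell(\theta s_m))}{\log2}+o_P(\beta(\theta s_m)),
$$
which proves both assertions of the theorem. In the corollary,
$\tilde\theta\toP\theta$ and $nN/5\leq m\leq nN$, so that
$\theta\hat s/\log nN\toP1/900$. The theorem applies to $\hat s$, and the
regular variation of $|b|$ completes the proof.
\CQFD

\paragraph{Proof of Proposition~\ref{proplin}.}
The probability that exactly $i$ of $E_1,\dots,E_n$ exceed $t$ is
$\binom ni e^{-it}(1-e^{-t})^{n-i}$. Hence, under $F_g$,
$$
\E\hat\theta^{L}=w_0+\int_0^\infty\Pi(e^{-t})g(t)\frac{dt}t,
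$$
where $\Pi$ is a polynomial of degree at most $n$, not depending on $g$, with
$\Pi(0)=\Pi(1)=0$. Let $Q(x)=\Pi(x)/x$. Expanding $Q$ in the Legendre polynomials
of $[0,1]$, which are bounded by one, we get
$$
\sup_{[0,1]}|Q|\leq\sum_{k=0}^{n-1}(2k+1)\int_0^1|Q|=n^2\int_0^1|Q| .
$$
With $T=\log(2n^2)$, the interval $[0,e^{-T}]$ thus carries at most half of
$\int_0^1|Q|$. In other words
$\int_T^\infty|\Pi(e^{-t})|dt\leq\int_0^T|\Pi(e^{-t})|dt$, and this remains true
with $dt/t$ in place of $dt$. Therefore
$$
a=\int_0^\infty\Pi(e^{-t})\frac{dt}t\quad\mbox{and}\quad
a'=\int_0^T|\Pi(e^{-t})|\frac{dt}t
$$
satisfy $|a|\leq2a'$. Let $\varepsilon=\min\{AT^\rho,(\theta_2-\theta_1)/4\}$
and, for $\nu,\nu'\in\{-1,1\}$,
$$
g(t)=\bar\theta+\nu\varepsilon
+\nu'\varepsilon\,\mathrm{sign}(\Pi(e^{-t}))\,\ind\{t\leq T\}.
$$
Then $F_g$ belongs to $\cF$, its coefficient is $\bar\theta+\nu\varepsilon$, and
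the bias is $w_0+\bar\theta(a-1)+\nu\varepsilon(a-1)+\nu'\varepsilon a'$. For
one choice of signs its modulus is at least
$\varepsilon(|a-1|+|a|/2)\geq\varepsilon/2$.
\CQFD

\paragraph{Proof of Theorem~\ref{thminimax}.}
Write $L=\log nN$. All the upper bounds below are uniform on $\cF$, and the
estimators do not depend on the scales.

\medskip\noindent{\it Pairs.}
Let $Y$ be equal to $(1+E/\log2)^{\theta_1}$ or to $(1+E/\log2)^{-\theta_2}$,
each with probability $1/2$. For $t\geq1$, the function $\invH(t)$ equals
$(t/\log2)^{\theta_1}$ for $Y$ and $(t/\log2)^{\theta_2}$ for $1/Y$. Moreover
$\E|\log Y|\leq\theta_2\log(1+1/\log2)<\theta_2$. Both laws thus belong to
$\cF$, and they give the same law to $Y_1/Y_2$. By Lemma~\ref{leminv},
$R(2,N)\geq(\theta_2-\theta_1)/2$, which is the risk of the constant
$\bar\theta$.

\medskip\noindent{\it Upper bound on the rate.}
Let $\tilde\theta$ now denote the projection of $\hat\theta_m(s)$ onto
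$[\theta_1,\theta_2]$, with $s=\lfloor(\log m)/(800\,\theta_2)\rfloor$. As in
the proof of Theorem~\ref{thbias}, condition~(\ref{cond}) holds on $\cF$ for
large $m$. By~(\ref{class}),
\begin{equation}
\label{biasclass}
|\log(\ell(ut)/\ell(t))|\leq At^\rho\log u\quad\mbox{for } t\geq t_0,\ u>1 .
\end{equation}
Theorem~\ref{thmoments} and Lemma~\ref{lemlaplace} show that
$|\tilde\theta-\theta|=O(L^\rho)$ outside an event of probability at most
$\exp(-m^{1/14})$. Hence $R(n,N)=O(L^\rho)$.

\medskip\noindent{\it Upper bound on the constant.}
Assume $\log N=o(n)$, so that $n\to\infty$ and $L=o(n)$. We prove that
\begin{equation}
\label{sharp}
R(n,N)\leq(1+o(1))AL^\rho .
\end{equation}
We divide each sample by an estimate of its scale, and then use
Theorem~\ref{thmoments} to remove the effect of the errors in these estimates.

Since $\cF$ is scale invariant, we may assume $\invH(t_0+1)=1$. Take four
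disjoint blocks of size $k=\lfloor n/4\rfloor$ in each sample. For $l=1,2,3$,
let $Q_{j,l}$ be the empirical quantile of order $1-e^{-t_0-1}$ in the $l$th
block of the $j$th sample, and put $V_{j,l}=\sigma_j/Q_{j,l}$. The corresponding
quantile of $k$ exponential variables differs from $t_0+1$ by more than
$x\in(0,1]$ with probability at most $2e^{-ckx^2}$, by Hoeffding's inequality.
By~(\ref{class}), $\log\invH$ is Lipschitz on $[t_0,t_0+2]$. Thus, for
$\varepsilon=C\sqrt{L/n}\to0$, the event
$$
\Omega=\{|\log V_{j,l}|\leq\varepsilon\mbox{ for all } j,l\}
$$
has probability $1-O(e^{-L})$. We argue conditionally on $\Omega$. The $V_{j,l}$
are then still independent and identically distributed, and independent of the
fourth blocks.

Fix $\eta\in(0,1/5)$ and put $u=1+\eta$. Let $\mathcal S$ be the set of integers
$s$ with $(1-4\eta)L\leq\theta s\leq(1-2\eta)L$. For $s\in\mathcal S$ and
$v\in\{s,us\}$, we have $\theta v\leq(1-\eta)L$. Define
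$$
\hat M(v)=\frac1{kN}\sum_{j=1}^N\sum_{i}\big(X_i^{(j)}/Q_{j,1}\big)^v,
\qquad \bar V(v)=\frac1N\sum_{j=1}^NV_{j,1}^v,
$$
where $i$ runs over the fourth block. Given the $V_{j,l}$, the $kN$ terms of
$\hat M(v)$ are independent and $\hat M(v)$ has mean $M(v)\bar V(v)$. As for
other sums of random exponentials~\cite{BBM}, we use a moment of order slightly
larger than one. The inequality of von Bahr and Esseen~\cite{VBE} states that
$\E|\sum\xi_i|^u\leq2\sum\E|\xi_i|^u$ for independent centered variables and
$1\leq u\leq2$. It gives
$$
\E\left|\frac{\hat M(v)}{M(v)\bar V(v)}-1\right|^u
\leq C(kN)^{-\eta}\exp\{2uv\varepsilon+\Lambda(v,u)\}\leq e^{-\eta^3L+o(L)},
$$
because $\Lambda(v,u)\leq(1-\eta)(1+\eta)\eta L+o(L)$ by
Lemma~\ref{lemlaplace}. By Markov's inequality, outside an event of probability
$O(e^{-cL})$,
\begin{equation}
\label{decomp}
\log\hat M(us)-u\log\hat M(s)=\Lambda(s,u)+\Delta+O(e^{-cL}),
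\end{equation}
where $\Delta=\log\bar V(us)-u\log\bar V(s)$.

If $N\leq n$, then $n\geq e^{L/2}$ and $|\Delta|\leq2us\varepsilon=O(e^{-cL})$.
In this case we set $\hat\Delta=0$. If $N>n$, then $N\geq e^{L/2}$. Let
$\Lambda_V$ be defined as $\Lambda$, with $V_{1,1}$ in place of $Y$. The variance
of $\bar V(v)/\E\bar V(v)$ is at most $e^{4v\varepsilon}/N=N^{-1+o(1)}$, so that
$\Delta=\Lambda_V(s,u)+O(e^{-cL})$ outside an event of probability $O(e^{-cL})$.
Let $\hat\Delta$ be the estimator $\hat\Lambda_N(s,u)$ computed from the $N$
observed triples $(1/Q_{j,l})_{l\leq3}=(V_{j,l}/\sigma_j)_{l\leq3}$.
Theorem~\ref{thmoments} applies to them, since
$\Lambda_V(s,3)\leq6s\varepsilon=o(\log N)$ and
$s\,\E|\log(V_{1,1}/V_{1,2})|\leq2s\varepsilon$.

In both cases $\hat\Delta=\Delta+O(e^{-cL})$ outside an event of probability
$O(e^{-cL})$. Let $\theta^*(s)$ be the projection onto $[\theta_1,\theta_2]$ of
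$$
G_u^{-1}\big(\log\hat M(us)-u\log\hat M(s)-\hat\Delta\big)\big/s .
$$
By~(\ref{decomp}), Lemma~\ref{lemlaplace}, (\ref{biasclass}) and a union bound,
$$
\max_{s\in\mathcal S}|\theta^*(s)-\theta|\leq(1+o(1))A\{(1-4\eta)L\}^\rho
$$
outside an event of unconditional probability $O(Le^{-cL})$. For large $L$, the
integer $\hat s=\lfloor(1-3\eta)L/\tilde\theta\rfloor$ belongs to $\mathcal S$
outside an event of probability at most $\exp(-m^{1/14})$. The loss is bounded,
so these events contribute $o(L^\rho)$ to the risk of $\theta^*(\hat s)$.
Letting $\eta\to0$ proves~(\ref{sharp}).

\medskip\noindent{\it Known scales.}
Applying~(\ref{sharp}) to one sample of size $nN$ gives
$R_0(n,N)\leq R(nN,1)\leq(1+o(1))AL^\rho$. Conversely, take $T=L+\sqrt L$. Samples
of size $nN$ from $F_+$ and $F_-$, built from the same exponential variables,
coincide with probability at least $1-nNe^{-T}\to1$. The two-point inequality
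gives $R_0(n,N)\geq(1-o(1))AT^\rho$. Hence $R_0(n,N)\sim AL^\rho$. This proves
(i) and the sufficiency in (ii).

\medskip\noindent{\it Lower bounds for unknown scales.}
We have
$\mathrm{TV}(P_{F_+}^{\otimes N},P_{F_-}^{\otimes N})\leq\sqrt N(d_++d_-)$. By
Lemma~\ref{leminv}, it follows that $R(n,N)\geq(1-o(1))AT^\rho$ whenever
$T\to\infty$ and $Nd_\pm^2\to0$.

If $\log N=o(n)$ fails, then $n\leq a\log N$ along a subsequence, for some
$a>0$. Along it, $N\to\infty$ and $L\sim\log N$. Take
$T=(\log N)/(1+c_{2a}/2)$. Then $n\leq2aT$, and $Nd_\pm^2\to0$ by
Lemma~\ref{lemhell}. Along the subsequence,
$\liminf R/R_0\geq(1+c_{2a}/2)^{-\rho}>1$, which completes the proof of (ii).

If $n=o(\log N)$, take $T=(1/2+\eta)\log N$ with $\eta>0$. The first part of
Lemma~\ref{lemhell} gives $Nd_\pm^2\to0$, so that
$\liminf R/R_0\geq(1/2+\eta)^\rho$. Letting $\eta\to0$ proves (iii).
\CQFD

\begin{table}[h]
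\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Sample size & Order of $R(n,N)$ & Limit points of $R/R_0$\\
\hline\hline
$n=2$ & $1$ & $\infty$\\
\hline
$3\leq n=o(\log N)$ & $(\log N)^\rho$ & in $[2^{-\rho},\infty)$\\
\hline
$n\asymp\log N$ & $(\log N)^\rho$ & in $(1,\infty)$\\
\hline
$\log N=o(n)$ & $(\log nN)^\rho$ & $1$\\
\hline
\end{tabular}
\end{center}
\caption{Minimax risk for $N$ samples of size $n$ with unknown scales, as
$nN\to\infty$}
\label{tab}
\end{table}

\end{document}
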